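\documentclass[11pt]{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\z}{\boldsymbol{\zeta}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\Large\textbf{Forward Performance Processes for Arbitrary Stock-Factor Correlations and a Non-Linear Widder's Theorem}}

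\vspace{0.8cm}
\textbf{Abstract}
\end{center}
We study forward performance processes of separable power form in incomplete multi-factor markets with bounded, uniformly H\"older continuous and uniformly elliptic coefficients. Avanesyan, Shkolnikov and Sircar parametrized these processes by a measure and a selection of positive eigenfunctions when the stock-factor correlation matrix has the eigenvalue equality (EVE) property, which linearizes the Hamilton-Jacobi-Bellman equation. We remove the EVE assumption. Every such process has a spectral measure and a decomposition into spectral components, which reduce to Widder's formula under EVE. We determine exactly which measures occur. The processes with a purely atomic spectral measure are classified by their measures and eigenfunctions. We prove that measures and eigenfunctions determine all the processes, in all such models, if and only if the correlation matrix is EVE.

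\section{Introduction}

This paper concerns optimal investment under forward performance criteria when the drifts and volatilities of several stocks depend on several observable factors. The factors form a diffusion that is only partially correlated with the stocks, so the market is in general incomplete. Our aim is to describe the criteria of power type with no restriction on the singular values of the correlation matrix.

\medskip

Forward performance processes (FPPs) go back to Musiela and Zariphopoulou \cite{MZ} and to Henderson and Hobson \cite{HH}. An FPP is a random utility function that evolves from a given initial utility in such a way that one portfolio is optimal for all horizons. Suppose that it is a power of wealth times a function $e^{f(t,y)}$ of time and of the factors. Then $f$ solves a Hamilton-Jacobi-Bellman (HJB) equation, quadratic in $\nabla f$, for all $t\ge0$. The datum is given at $t=0$, which makes the problem ill-posed.

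\medskip

The solutions have been described when the equation can be linearized. With one factor this is achieved by the distortion transformation of \cite{Zar}. Nadtochiy and Tehranchi \cite{NT} represented the positive solutions of the linear equation as mixtures of exponentially discounted positive eigenfunctions. Their result extends Widder's theorem \cite{Wid} and rests on the separation of variables in minimal solutions (see \cite{KT}, \cite{Pin}). Avanesyan, Shkolnikov and Sircar \cite[Theorem 2.11]{ASS} treated several factors. They assumed that the correlation matrix $\rho$ has the \emph{eigenvalue equality} (EVE) property, that is, $\rho^T\rho$ is a multiple of the identity. The local FPPs are then parametrized by \emph{pairings} $(\Psi,\nu)$ of a measure $\nu$ on eigenvalues and a selection $\Psi$ of eigenfunctions.

\medskip

EVE is non-generic as soon as two Brownian motions drive the factors. Without it, Liang and Zariphopoulou \cite{LZ} used ergodic backward stochastic differential equations to construct FPPs of the stationary type $f=v(y)-\zeta t$ for dissipative factors. The family of stationary solutions was studied by Kaise and Sheu \cite{KS}, and the large-time behavior of the well-posed problem by Robertson and Xing \cite{RX}. Classification results for a related equation with constant coefficients appear in \cite{CS}. These works do not describe the general time-dependent solution of our equation.

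\medskip

We allow any $\rho$ and any bounded, uniformly H\"older continuous, uniformly elliptic coefficients. No periodicity or ergodicity is required, and no growth condition is imposed on $f$. Our first main result (Theorem \ref{thm:rep}) attaches to every solution a spectral measure and a spectral decomposition, together with a two-sided Widder formula. Under EVE the two sides agree and give back the representation of \cite{ASS}. We also show that the local FPPs in question are true FPPs, with expectations allowed to be $-\infty$ (Proposition \ref{prop:fpp}).

Our second main result (Theorem \ref{thm:con}) is the converse. It characterizes the spectral measures by a tail condition, and puts the solutions with atomic spectral measure in bijection with their pairings. It also gives an exact superposition principle for all solutions, and uniqueness for initial data $e^{f(0,\cdot)}$ of at most exponential growth. Finally, Theorem \ref{thm:eve} shows that the restriction to atomic measures cannot be dropped. For every non-EVE matrix there is a smooth two-factor model with two different FPPs that have the same pairing. Beyond EVE, we leave open the uniqueness for faster growing initial data, and we do not obtain an explicit test for admissible initial data.

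\medskip

The method is to compare solutions by their limits as $t\to\infty$ along the optimally controlled factor process. This is a non-linear version of the classical use of tail $\sigma$-fields for space-time harmonic functions. Bounding a quadratic problem by distortion powers is a known device (see \cite{KS}, \cite{FS}, \cite{RX}). Dominating time shifts through Harnack's inequality is the idea of \cite{KT} and \cite{Pin}.

\medskip

Section \ref{sec:main} contains the statements. Theorem \ref{thm:rep} is proved in Section \ref{sec:rep}, and Theorem \ref{thm:con} in Section \ref{sec:con}. In Section \ref{sec:eve} we return to the EVE assumption and prove Theorem \ref{thm:eve}.

\section{Main results}\label{sec:main}

\subsection{Model}

We use the market of \cite{ASS}. There is a bank account with zero interest rate, and there are $n$ stocks and an $\rr^k$-valued factor process with
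\begin{equation}
\frac{dS^i_t}{S^i_t}=\mu_i(Y_t)\,dt+\big(\sigma(Y_t)^TdW_t\big)_i,\qquad dY_t=\alpha(Y_t)\,dt+\kappa(Y_t)^TdB_t,\quad Y_0=0.
\end{equation}
Here $W$ and $B$ are standard Brownian motions of dimensions $d_W$ and $d_B$ with a constant $d_W\times d_B$ correlation matrix $\rho$. The coefficients are Borel, and $\mu,\sigma$ are continuous. As in \cite{ASS}, we have $\mu=\sigma^T\lambda$, and the range of $\sigma(y)$ contains the Sharpe ratio $\lambda(y)$ and the columns of $\rho$. The function $\lambda$ is bounded, and the filtration is generated by $(S,Y)$.

A progressively measurable portfolio $\pi$ is admissible if $\int_0^t|\sigma(Y_s)\pi_s|^2ds<\infty$ almost surely for all $t$. Its wealth satisfies
\[
dX^\pi_t=X^\pi_t\,(\sigma(Y_t)\pi_t)^T\big(\lambda(Y_t)\,dt+dW_t\big),\qquad X^\pi_0=x>0 .
\]

\begin{definition}
A progressively measurable field $U_t(x)$, increasing and strictly concave in $x>0$, is a (local) FPP if $U_t(X^\pi_t)$ is a (local) supermartingale for all admissible $\pi$ and a (local) martingale for some admissible $\pi^*$, called optimal. Negative supermartingales are allowed to have expectation $-\infty$.
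\end{definition}

\subsection{Separable power factor form FPPs for general correlations}

Fix $\gamma\in(0,\infty)\setminus\{1\}$ and let $\Gamma=(1-\gamma)/\gamma$. We consider
\begin{equation}\label{eq:U}
U_t(x)=\gamma^\gamma\frac{x^{1-\gamma}}{1-\gamma}\,e^{f(t,Y_t)},\qquad f\in C^{1,2}([0,\infty)\times\rr^k).
\end{equation}
Since $\Gamma>-1$, the matrix $M=I_{d_B}+\Gamma\rho^T\rho$ is positive definite. Let $c_-$ and $c_+$ be its smallest and largest eigenvalues. Thus $\rho$ is EVE exactly when $c_-=c_+$. Put
\[
a=\kappa^T\kappa,\qquad \hat a=\kappa^TM\kappa,\qquad b=\alpha+\Gamma\kappa^T\rho^T\lambda,\qquad P=\tfrac\Gamma2|\lambda|^2,
\]
so that
\begin{equation}\label{eq:cpm}
c_-a\le\hat a\le c_+a .
\end{equation}
With the notation $|p|_{\hat a}^2=p^T\hat ap$, define
\[
\LL v=\tfrac12\operatorname{tr}(a\nabla^2v)+b\cdot\nabla v,\qquad \HH[v]=\LL v+\tfrac12|\nabla v|^2_{\hat a}+P .
\]

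\begin{assumption}\label{ass}
The functions $a,\hat a,b,P$ are bounded and uniformly $\eta$-H\"older continuous on $\rr^k$ for some $\eta\in(0,1)$, and $a$ is uniformly positive definite.
\end{assumption}

\begin{remark}
Under EVE this is the uniform version of \cite[Assumption 2.8]{ASS}, described in \cite[Remark 2.9]{ASS}. Factors on a domain are covered whenever a change of coordinates brings them to this form. Some uniformity is needed even under EVE. Indeed, let $\lambda=0$, $\rho=0$ and $dY_t=-Y_t\,dt+dB_t$. The coefficients are bounded, smooth and locally elliptic in the coordinate $\arctan y$. The function $f=e^ty-e^{2t}/4$ solves \eqref{eq:hjb} below. But $f(\cdot,0)$ is strictly concave, so $e^{f(\cdot,0)}$ is not a Laplace transform of a positive measure.
\end{remark}

By a \emph{solution} we mean an $f\in C^{1,2}([0,\infty)\times\rr^k)$ such that
\begin{equation}\label{eq:hjb}
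\partial_tf+\HH[f]=0\quad\text{on }[0,\infty)\times\rr^k .
\end{equation}
It is \emph{normalized} if $f(0,0)=0$.

\begin{proposition}\label{prop:fpp}
Under Assumption \ref{ass}, the field \eqref{eq:U} is a local FPP if and only if $f$ is a solution. In that case it is an FPP, and the optimal portfolios are given by
\begin{equation}\label{eq:pi}
\sigma(Y_t)\pi^*_t=\frac1\gamma\big(\lambda(Y_t)+\rho\kappa(Y_t)\nabla f(t,Y_t)\big).
\end{equation}
\end{proposition}

\subsection{Characterizing the FPPs}

Call $\psi\in C^2(\rr^k)$ a \emph{positive eigenfunction} with eigenvalue $\zeta$ if $\psi>0$, $\psi(0)=1$ and $\HH[\log\psi]=\zeta$. Let $\Sp$ be the set of these eigenvalues. The solutions $\log\psi(y)-\zeta t$, and their translates by constants, are called \emph{stationary}. A \emph{selection} $\Psi$ assigns to each $\zeta\in\Sp$ a positive eigenfunction $\Psi(\zeta,\cdot)$ with eigenvalue $\zeta$. A solution $f$ is \emph{minimal} if every solution below $f$ differs from it by a constant.

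For a solution $f$, let $\Q^f_{t,y}$ be the law on $C([0,\infty);\rr^k)$ of the diffusion with generator
\[
\LL^f=\LL+(\hat a\nabla f)\cdot\nabla,
\]
held at $y$ until time $t$. It does not explode (Lemma \ref{lem:noexp}). We write $\Q^f=\Q^f_{0,0}$, use $\E^f_{t,y}$ and $\E^f$ for the expectations, and denote the coordinate process again by $Y$. On each $[0,T]$, $\Q^f$ is the law of the factors after weighting by $U_T(X^{\pi^*}_T)/U_0(x)$. Let $\TT=\bigcap_{T}\sigma(Y_t:t\ge T)$ be the tail $\sigma$-field.

\begin{theorem}\label{thm:rep}
Let Assumption \ref{ass} hold. Then $\Sp=[\zeta_c,\infty)$ for some $\zeta_c\in\rr$, and every solution $f$ has the following properties.
\begin{enumerate}[(i)]
\item The limit $\z^f=-\lim_{t\to\infty}\partial_tf(t,Y_t)$ exists and lies in $\Sp$, almost surely under each $\Q^f_{t,y}$. Its law $\nu^f_{t,y}$ under $\Q^f_{t,y}$ satisfies, for all $s\ge0$,
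\begin{equation}\label{eq:widder}
\Big(\int e^{-c_-s\zeta}\,\nu^f_{t,y}(d\zeta)\Big)^{1/c_-}\le e^{f(t+s,y)-f(t,y)}\le\Big(\int e^{-c_+s\zeta}\,\nu^f_{t,y}(d\zeta)\Big)^{1/c_+}.
\end{equation}
We call $\nu^f=\nu^f_{0,0}$ the \emph{spectral measure} of $f$.
\item For every Borel set $I$ with $\nu^f(I)>0$ there is a largest solution $f_I\le f$ whose spectral measure is carried by $I$. It satisfies $\inf I\le-\partial_tf_I\le\sup I$. Put $f_I=-\infty$ if $\nu^f(I)=0$. For every countable Borel partition $(I_j)$ of $\Sp$, $f$ is the smallest solution above all the $f_{I_j}$, and
\begin{equation}\label{eq:sum}
\Big(\sum_je^{c_+f_{I_j}}\Big)^{1/c_+}\le e^f\le\Big(\sum_je^{c_-f_{I_j}}\Big)^{1/c_-}.
\end{equation}
\item For $\zeta\in\operatorname{supp}\nu^f$, the functions
\begin{equation}\label{eq:tangent}
f_{[\zeta-r,\zeta+r]}-f_{[\zeta-r,\zeta+r]}(0,0),\qquad 0<r\le1,
\end{equation}
are relatively compact for locally uniform convergence. All their limit points as $r\downarrow0$ are stationary solutions with eigenvalue $\zeta$.
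\end{enumerate}
\end{theorem}

One can read $\z^f$ as the long-run rate at which the investor discounts her utility.

\begin{definition}\label{def:pair}
A normalized solution $f$ has the \emph{pairing} $(\Psi,\nu)$ if $\nu^f=\nu$ and, for $\nu$-almost every $\zeta$, the functions \eqref{eq:tangent} converge to $\log\Psi(\zeta,y)-\zeta t$ as $r\downarrow0$. Selections that agree $\nu$-almost everywhere are identified.
\end{definition}

\begin{corollary}\label{cor:eve}
Let Assumption \ref{ass} hold and let $\rho$ be EVE, with $c_-=c_+=1/q$. Then every normalized solution has a pairing $(\Psi,\nu)$, and
\begin{equation}\label{eq:ASS}
e^{f(t,y)}=\Big(\int_\Sp e^{-t\zeta/q}\,\Psi(\zeta,y)^{1/q}\,\nu(d\zeta)\Big)^q .
\end{equation}
\end{corollary}

Here $\Psi(\zeta,\cdot)^{1/q}$ is an eigenfunction of the linear operator $\LL+P/q$ with eigenvalue $\zeta/q$. So \eqref{eq:ASS} is the representation of \cite[Theorem 2.11]{ASS}, and our pairings are theirs up to this rescaling.

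\subsection{Constructing the FPPs from selections $\Psi$ and measures $\nu$}

The relevant condition on the measure is
\begin{equation}\label{eq:tail}
\int e^{R\sqrt{|\zeta|}}\,\nu(d\zeta)<\infty\quad\text{for all }R>0 .
\end{equation}

\begin{theorem}\label{thm:con}
Let Assumption \ref{ass} hold.
\begin{enumerate}[(i)]
\item A probability measure on $\Sp$ is the spectral measure of a solution if and only if it satisfies \eqref{eq:tail}.
\item Let $\nu=\sum_j\nu_j\delta_{\zeta_j}$ be a purely atomic probability measure on $\Sp$ satisfying \eqref{eq:tail}, with distinct $\zeta_j$ and $\nu_j>0$. Every normalized solution with spectral measure $\nu$ has a pairing. For every selection $\Psi$, exactly one normalized solution has the pairing $(\Psi,\nu)$. It is the smallest solution above all the functions $\log(w_j\Psi(\zeta_j,y))-\zeta_jt$, for some weights $w_j\in[\nu_j^{1/c_-},\nu_j^{1/c_+}]$.
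\item The map $f\mapsto\Q^f|_\TT$ is injective on the normalized solutions, and its range is convex. The extreme points of the range correspond to the normalized minimal solutions, all of which are stationary.
\item The measure $\nu^f$ has compact support if and only if $f(0,y)\le C(1+|y|)$ for some $C$ and all $y$. In that case no other solution has the initial condition $f(0,\cdot)$.
\end{enumerate}
\end{theorem}

\begin{remark}
Part (iii) is a superposition principle for the non-linear equation \eqref{eq:hjb}: two normalized FPPs have a unique mixture with given weights. Under EVE, $\Q^f$ is the Doob transform by $e^{f/q}$, and the mixture is the convex combination of the functions $e^{f/q}$.
\end{remark}

It is natural to ask whether part (ii) holds for all measures satisfying \eqref{eq:tail}. In general it does not.

\begin{theorem}\label{thm:eve}
For given $\gamma$ and $\rho$, the following are equivalent.
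\begin{enumerate}[(a)]
\item The matrix $\rho$ is EVE.
\item In every model with correlation matrix $\rho$ that satisfies Assumption \ref{ass}, each normalized solution has a pairing and is determined by it.
\end{enumerate}
More precisely, if $\rho$ is not EVE, there is such a model, with $k=2$ and smooth coefficients, in which two different normalized solutions have the same pairing $(\Psi,\nu)$. In this example $\nu$ is uniform on $[\frac12,2]$, and $\log\Psi(\zeta,y)-\zeta t$ is minimal for every $\zeta\in[\frac12,2]$.
\end{theorem}

\section{Proof of Theorem \ref{thm:rep} and boundary values at infinite time}\label{sec:rep}

Assumption \ref{ass} is in force from now on. Subsolutions satisfy their equation with ``$\ge0$'', and supersolutions with ``$\le0$''. For our time direction $\{t=0\}$ is not part of the parabolic boundary, so interior estimates hold up to $t=0$. The constant $C$ may change from line to line.

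\subsection{Preliminaries on the HJB equation}

\begin{lemma}\label{lem:pde}
\begin{enumerate}[(a)]
\item There is a $C$ such that every solution satisfies
\begin{equation}\label{eq:harnack}
f(t',y')\le f(t,y)+C\Big(1+t'-t+\frac{|y'-y|^2}{t'-t}\Big),\qquad 0\le t<t'.
\end{equation}
\item A locally bounded sequence of solutions has a subsequence that converges to a solution locally uniformly, together with the derivatives $\partial_t,\nabla,\nabla^2$.
\item If $\underline f\le\overline f$ are a classical subsolution and supersolution of \eqref{eq:hjb}, then some solution lies between them.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $D_r(t,y)=[t,t+r^2)\times B_r(y)$. We use two Krylov-Safonov estimates for the operators $\partial_t+\LL+c_\pm P$, valid uniformly in $r\le1$ (see \cite[Chapter VII]{Lie}). The weak Harnack inequality provides $p_0>0$ such that, for supersolutions $u\ge0$ in $D_{4r}(t,y)$, the average of $u^{p_0}$ over $D_{2r}(t+r^2,y)$ is at most $Cu(t,y)^{p_0}$. The local maximum principle says that, for every $p>0$ and subsolutions $u\ge0$ in $D_{2r}(t,y)$, the supremum of $u^p$ over $D_r(t,y)$ is at most $C_p$ times its average over $D_{2r}(t,y)$. Now
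\[
(\partial_t+\LL+cP)e^{cf}=\tfrac c2\,e^{cf}\,\nabla f^T(ca-\hat a)\nabla f .
\]
By \eqref{eq:cpm}, $e^{c_-f}$ is a supersolution and $e^{c_+f}$ is a subsolution. With $p=p_0c_-/c_+$ the two estimates give $f(t+r^2,y')\le f(t,y)+C$ for $|y'-y|\le r$. Iterate this in $\lceil\max(1,t'-t,|y'-y|^2/(t'-t))\rceil$ equal steps along a segment.

(b) We recall the interior estimate for bounded $u\in C^{1,2}$ with $|\partial_tu+\LL u|\le C(1+|\nabla u|^2)$. For large $N$, the functions $e^{N\sup u}-e^{Nu}$ and $e^{-N\inf u}-e^{-Nu}$ are supersolutions for $\partial_t+\LL$ up to a bounded right-hand side. The weak Harnack inequality therefore gives decay of oscillation, and so a local H\"older bound with some exponent $\beta>0$.

Let $d$ be the parabolic distance to the parabolic boundary of a unit cylinder. Take a maximum point $(t,y)$ of $d|\nabla u|$, suppose that the maximum is at least $2$, and put $r=1/|\nabla u(t,y)|$. Then $|\nabla u|\le2/r$ on $D_r(t,y)$. The function $u(t+r^2\cdot,y+r\,\cdot)-u(t,y)$ solves a linear equation with bounded right-hand side on $D_1(0,0)$. By the linear $W^{2,1}_p$ estimate its gradient has a bounded H\"older norm on $D_{1/2}(0,0)$. This gradient has length one at the origin, while the function is $O(r^\beta)$. Hence $r$ is bounded below, and $\nabla u$ is locally bounded. The $W^{2,1}_p$ and Schauder estimates \cite[Chapter IV]{LSU} now give (b). All constants are independent of the location of the cylinder.

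(c) On $[0,R]\times\overline{B_R(0)}$ replace $|\nabla f|^2_{\hat a}$ by $\min(|\nabla f|^2_{\hat a},N_R)$, where $N_R\ge R$ exceeds $|\nabla\underline f|^2_{\hat a}$ on this set. Then $\underline f$ and $\overline f$ remain a subsolution and a supersolution. The non-linearity is now bounded and Lipschitz in the gradient, so there is a classical solution equal to $\underline f$ on the parabolic boundary. It lies between $\underline f$ and $\overline f$ by the maximum principle. The estimates in (b) hold uniformly in $R$, and we let $R\to\infty$.
\end{proof}

These arguments are local. Thus (a) and (b) also apply, on compact sets, to sequences that solve \eqref{eq:hjb} on domains exhausting $[0,\infty)\times\rr^k$.

\begin{lemma}\label{lem:noexp}
For every solution $f$, the diffusion generated by $\LL^f$ does not explode. The measures $\Q^f_{t,y}$ all have the same null sets in $\TT$.
\end{lemma}

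\begin{proof}
The martingale problem is well-posed up to explosion (see \cite[Chapters 7 and 10]{SV}). Fix $0<t_0<T$. By \eqref{eq:harnack}, $f\le C(1+|y|^2)$ on $[t_0,T]\times\rr^k$. Start at $(t,y)$ with $t_0\le t\le T-\delta$. Let $\tau$ be the minimum of $t+\delta$ and the exit time from a large ball, and set $J=\E^f_{t,y}\int_t^\tau|\nabla f|_{\hat a}^2\,ds$. Since $\partial_tf+\LL^ff=\frac12|\nabla f|^2_{\hat a}-P$, It\^o's formula and the Cauchy-Schwarz inequality give
\[
\tfrac12J\le C\big(1+\E^f_{t,y}|Y_\tau|^2\big)-f(t,y),\qquad \E^f_{t,y}|Y_\tau|^2\le C(1+|y|^2+\delta J).
\]
For $\delta$ small, independently of $(t,y)$, this bounds $\E^f_{t,y}|Y_\tau|^2$ independently of the ball. So there is no explosion before $t+\delta$. By the Markov property there is none from any positive starting time. The explosion time from $t=0$ is positive, so the Markov property covers this case too.

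By Girsanov's theorem, $\Q^f_{t,y}$ is equivalent on finite horizons to the law of the $\LL$-diffusion, which has positive transition densities. Hence the law of $Y_T$, $T>t$, is equivalent to Lebesgue measure. The Markov property at $T$ gives the second claim.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:fpp}]
Let $\vartheta_t=\sigma(Y_t)\pi_t$, and let $\vartheta^*_t$ be the right-hand side of \eqref{eq:pi}. The latter is in the range of $\sigma(Y_t)$, so it comes from an admissible portfolio $\pi^*$. By It\^o's formula, the drift of $U_t(X^\pi_t)$ is a positive multiple of
\[
\frac{(\partial_tf+\HH[f])(t,Y_t)}{1-\gamma}-\frac\gamma2|\vartheta_t-\vartheta^*_t|^2 .
\]
Since $Y_t$ has full support for $t>0$, the equivalence and \eqref{eq:pi} follow.

For a solution $f$, the process $N_t=U_t(X^{\pi^*}_t)/U_0(x)$ is the stochastic exponential of $\int(1-\gamma)(\vartheta^*)^TdW+\int(\kappa\nabla f)^TdB$. Stopped at the exit time $\tau_R$ of $Y$ from $B_R(0)$, it defines a change of measure under which $Y$ has drift $b+\hat a\nabla f$ until $\tau_R$. Thus $\E N_T\ge\Q^f(\tau_R>T)\to1$, and $N$ is a martingale. After weighting by $N_T$, the process $W$ has drift $\vartheta^*-\lambda$, so $X^\pi/X^{\pi^*}$ is a positive local martingale on $[0,T]$. Finally, $U_t(X^\pi_t)=N_t\,U_0(xX^\pi_t/X^{\pi^*}_t)$ with $U_0$ concave and increasing. Bayes' rule and Jensen's inequality give the supermartingale property.
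\end{proof}

\subsection{Comparing solutions at infinite time}

For a function $w$ we write $w_\infty=\limsup_{t\to\infty}w(t,Y_t)$, a $\TT$-measurable random variable. For probability measures, $\|m-m'\|=\sup_A|m(A)-m'(A)|$, and $\sim$ denotes equivalence.

\begin{lemma}\label{lem:comp}
Let $f,\phi$ be solutions and $w=\phi-f$. Let $E=E(f,\phi)\in\TT$ be the event that $w(t,Y_t)$ has a finite limit, and let $K=\int_0^\infty|\nabla w(t,Y_t)|_a^2\,dt$.
\begin{enumerate}[(a)]
\item $\Q^f$-almost surely, $w(t,Y_t)$ converges in $[-\infty,\infty)$. The restrictions of $\Q^f$ and $\Q^\phi$ to $E$ are equivalent. Moreover, $\Q^\phi\ll\Q^f$ if and only if $\Q^\phi(E)=1$.
\item $\E^f_{t,y}e^{c_-w_\infty}\le e^{c_-w(t,y)}$. In particular, if $w_\infty\ge0$ $\Q^f$-almost surely, then $\phi\ge f$.
\item If $w$ is bounded above, then $\Q^\phi\sim\Q^f(\cdot\,|E)$ and $e^{c_+w(t,y)}\le\E^f_{t,y}e^{c_+w_\infty}$.
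\item $\E^f\big[\exp(\frac{c_-}2w_\infty+\frac{c_-^2}8K);E\big]\le e^{c_-w(0,0)/2}$. Also, for each $\varepsilon>0$ there is $\delta=\delta(\varepsilon,c_+)>0$ such that $\Q^f(K>\delta)\le\delta$ implies $\|\Q^\phi-\Q^f\|\le\varepsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
For any $w\in C^{1,2}$,
\begin{equation}\label{eq:diff}
\partial_t(f+w)+\HH[f+w]=\partial_tw+\LL^fw+\tfrac12|\nabla w|^2_{\hat a}.
\end{equation}
Hence, under $\Q^f_{t,y}$, we have $dw(s,Y_s)=dN_s-\frac12|\nabla w|_{\hat a}^2\,ds$, where $N$ is a local martingale with $d\langle N\rangle_s=|\nabla w|^2_a\,ds$. By \eqref{eq:cpm}, $w(s,Y_s)$ has a finite limit on $\{K<\infty\}$ and tends to $-\infty$ on $\{K=\infty\}$. By the same inequalities, $e^{c_-w}$ and $\exp(\frac{c_-}2w+\frac{c_-^2}8\langle N\rangle)$ are positive supermartingales along $(s,Y_s)$, and $e^{c_+w}$ is a local submartingale. This gives the inequalities in (b), (c) and (d).

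The density process $Z$ of $\Q^\phi$ with respect to $\Q^f$ is the stochastic exponential of a local martingale whose total quadratic variation lies between $c_-^2K$ and $c_+^2K$. So $\{Z_\infty>0\}=E$ up to a $\Q^f$-null set. Since $\Q^\phi\ge Z_\infty\cdot\Q^f$, we get $\Q^f|_E\ll\Q^\phi$, and the reverse follows by symmetry. Off $E$, the limit of $w$ is $-\infty$ under $\Q^f$ and $+\infty$ under $\Q^\phi$. This completes (a) and (c). Finally, $\|\Q^\phi-\Q^f\|\le\E^f(1-Z_\infty)^+$, which is small when $K$ is small in probability.
\end{proof}

We refer to the last statement in (b) as the \emph{comparison principle}. Applied in both directions, it shows that $\phi-f$ is identically equal to a real constant if $(\phi-f)_\infty$ equals that constant under both $\Q^f$ and $\Q^\phi$.

\begin{lemma}\label{lem:bv}
Let $f$ be a solution. Let $\xi$ be $\TT$-measurable and bounded above, with the value $-\infty$ allowed and $\Q^f(\xi>-\infty)>0$. There is a unique solution $f^\xi$ such that $f^\xi-f$ is bounded above and $(f^\xi-f)_\infty=\xi$ $\Q^f$-almost surely. Moreover, $\Q^{f^\xi}\sim\Q^f(\cdot\,|\,\xi>-\infty)$.
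\end{lemma}

\begin{proof}
The functions $u_\pm(t,y)=\E^f_{t,y}e^{c_\pm\xi}$ are bounded, and positive by Lemma \ref{lem:noexp}. By the strong Markov property, on each bounded cylinder they are the expectations of their own values at the exit point. Such expectations are classical solutions of $\partial_tu+\LL^fu=0$. This is standard for continuous boundary values, and it extends to bounded Borel ones by the Schauder estimates and the monotone class theorem.

Put $w_\pm=c_\pm^{-1}\log u_\pm$. For $w=w_\pm$, the expression \eqref{eq:diff} equals $\frac12\nabla w_\pm^T(\hat a-c_\pm a)\nabla w_\pm$. So $f+w_-$ is a subsolution and $f+w_+$ is a supersolution. They are ordered by Jensen's inequality, and Lemma \ref{lem:pde}(c) gives a solution $f^\xi$ between them. Both $w_\pm(t,Y_t)$ tend to $\xi$ by martingale convergence. The equivalence of measures follows from Lemma \ref{lem:comp}(c), and uniqueness then follows from the comparison principle.
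\end{proof}

For $A\in\TT$, let $f_A=f^{\log\one_A}$, with $f_A=-\infty$ if $\Q^f(A)=0$. Uniqueness gives $(f_A)_{A'}=f_{A\cap A'}$. By Lemma \ref{lem:comp}(b),(c),
\begin{equation}\label{eq:fA}
\Q^f_{t,y}(A)^{1/c_-}\le e^{(f_A-f)(t,y)}\le\Q^f_{t,y}(A)^{1/c_+}.
\end{equation}
Hence, for each countable partition of the path space into tail events $A_j$,
\begin{equation}\label{eq:part}
\sum_je^{c_+f_{A_j}}\le e^{c_+f},\qquad e^{c_-f}\le\sum_je^{c_-f_{A_j}} .
\end{equation}

\subsection{Time shifts and the spectral measure}

A \emph{shift} is a map $\tau f(t,y)=f(t+s,y+v)$, where $s>0$ and the coefficients $a,\hat a,b,P$ are invariant under translation by $v$. We write $\tau_s$ when $v=0$. Non-zero $v$ will be needed only in Section \ref{sec:eve}. Shifts preserve solutions. By \eqref{eq:harnack}, $\tau f\le f+C_\tau$ for \emph{every} solution $f$.

\begin{lemma}\label{lem:shift}
For a shift $\tau$ and a solution $f$, the limit $(\tau f-f)_\infty$ is $\Q^f$-almost surely finite. For any other solution $\phi$, it equals $(\tau\phi-\phi)_\infty$ almost surely on $E(f,\phi)$.
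\end{lemma}

\begin{proof}
Let $A\in\TT$ with $\Q^f(A)>0$. From \eqref{eq:part},
\[
e^{c_-\tau f_A}\le e^{c_-\tau f}\le e^{c_-\tau f_A}+e^{c_-(f_{A^c}+C_\tau)} .
\]
Divide by $e^{c_-f}$ and let $t\to\infty$ along $Y$. On $A$ we have $f_A-f\to0$ and $f_{A^c}-f\to-\infty$. Therefore
\begin{equation}\label{eq:local}
(\tau f_A-f_A)_\infty=(\tau f-f)_\infty\quad\text{almost surely on }A .
\end{equation}
If $A=\{(\tau f-f)_\infty=-\infty\}$ had positive probability, Lemma \ref{lem:comp}(c) for the pair $f_A,\tau f_A$ would give $e^{c_+(\tau f_A-f_A)}\le0$. This proves finiteness.

Next take $A=E(f,\phi)\cap\{j\varepsilon\le(\phi-f)_\infty<(j+1)\varepsilon\}$ of positive probability, with $j\in\mathbb Z$ and $\varepsilon>0$. Then $\Q^{f_A}\sim\Q^{\phi_A}$, and the comparison principle gives $j\varepsilon\le\phi_A-f_A\le(j+1)\varepsilon$ everywhere. So $\tau\phi_A-\phi_A$ and $\tau f_A-f_A$ differ by at most $\varepsilon$. Apply \eqref{eq:local} to $f$ and to $\phi$, take the union over $j$, and let $\varepsilon\downarrow0$.
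\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rep}(i),(ii), with $\rr$ in place of $\Sp$]
Let $\xi_s=(\tau_sf-f)_\infty$. Consider an event $A=\{j\varepsilon\le\xi_s<(j+1)\varepsilon\}$ of positive probability. By \eqref{eq:local} and Lemma \ref{lem:comp}(b),(c), we have $j\varepsilon\le\tau_sf_A-f_A\le(j+1)\varepsilon$ everywhere. Add $l$ time translates of this inequality and use \eqref{eq:local} again. We get $|\xi_{ls}-l\xi_s|\le l\varepsilon$ on $A$. Hence $\xi_{ls}=l\xi_s$ almost surely for all integers $l\ge1$, and $\xi_s=s\xi_1$ for rational $s>0$.

Put $\z=-\xi_1$, which is finite and bounded below. Lemma \ref{lem:comp}(b),(c) for the pair $f,\tau_sf$ gives \eqref{eq:widder}, with the law of $\z$, for rational $s$. Continuity extends it to all $s\ge0$. Take logarithms, divide by $s$ and let $s\downarrow0$. Both bounds tend to $-\E^f_{t,y}\z$ by monotone convergence. So $\z$ is integrable and
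\begin{equation}\label{eq:mean}
-\partial_tf(t,y)=\E^f_{t,y}\,\z .
\end{equation}
By martingale convergence, $\z^f$ exists and equals $\z$. We fix the $\TT$-measurable version $-(\partial_tf)_\infty$. Lemma \ref{lem:shift} also gives
\begin{equation}\label{eq:cons}
\z^f=\z^\phi\quad\text{almost surely on }E(f,\phi).
\end{equation}

Define $f_I=f_{\{\z^f\in I\}}$. By \eqref{eq:cons} its spectral measure is carried by $I$, and \eqref{eq:mean} bounds $\partial_tf_I$. Let $\phi\le f$ be a solution with $\nu^\phi(I)=1$. Then $\Q^\phi\ll\Q^f$, and $\z^f\in I$ holds $\Q^\phi$-almost surely. Thus $(f_I-\phi)_\infty=(f-\phi)_\infty\ge0$ under $\Q^\phi$, and $f_I\ge\phi$. The bounds \eqref{eq:sum} are \eqref{eq:part}. Lastly, a solution $\phi$ above all the $f_{I_j}$ has $(\phi-f)_\infty\ge0$ under $\Q^f$, so $\phi\ge f$.
\end{proof}

\begin{lemma}\label{lem:cpt}
A family of normalized solutions with $\sup_f\int e^{R\sqrt{|\zeta|}}\nu^f(d\zeta)<\infty$ for every $R$ is locally bounded, and hence relatively compact.
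\end{lemma}

\begin{proof}
For $j\in\mathbb Z$ let $I_j=[j,j+1)$ and $N_j=|j|+1$. If $\nu^f(I_j)>0$, then $|\partial_tf_{I_j}|\le N_j$. For $y\ne0$ and $s=|y|/\sqrt{N_j}$, \eqref{eq:harnack} yields
\begin{equation}\label{eq:lin}
f_{I_j}(0,y)\le f_{I_j}(s,y)+sN_j\le f_{I_j}(0,0)+C\big(1+\sqrt{N_j}\,|y|\big).
\end{equation}
By \eqref{eq:fA} and \eqref{eq:part},
\[
e^{c_-f(0,y)}\le C\sum_j\nu^f(I_j)^{c_-/c_+}e^{C\sqrt{N_j}|y|},
\]
which is locally bounded uniformly over the family. Also $f(t,y)\le f(0,y)+C(1+t)$. For the lower bound, \eqref{eq:harnack} gives $f(t,y)\ge f(t+1,0)-C(2+|y|^2)$. By \eqref{eq:widder} and Jensen's inequality, $f(t+1,0)\ge-(t+1)\int\zeta\,\nu^f(d\zeta)$.
\end{proof}

\begin{proof}[End of the proof of Theorem \ref{thm:rep}]
Lemma \ref{lem:cpt} applies to the functions \eqref{eq:tangent}, and their time derivatives are within $r$ of $-\zeta$. This proves (iii), and shows that $\operatorname{supp}\nu^f\subset\Sp$.

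The set $\Sp$ is bounded below by \eqref{eq:harnack}, and closed by Lemma \ref{lem:cpt}. For the rest we argue as in \cite[Theorem 2.6]{KS}. If $\zeta\ge\sup P$, or if $\zeta$ exceeds an element of $\Sp$, there is a $\overline v$ with $\HH[\overline v]\le\zeta$. A sufficiently steep affine function $\underline v$ has $\HH[\underline v]\ge\zeta$, and we can lower it so that $\underline v\le\overline v$ on $B_R(0)$. The truncation argument of Lemma \ref{lem:pde}(c), applied to the elliptic Dirichlet problem on this fixed ball, gives a $v_R$ with $\HH[v_R]=\zeta$ in $B_R(0)$. By Harnack's inequality for $v_R-\zeta t$, the functions $v_R-v_R(0)$ are locally bounded as $R\to\infty$. A limit point shows that $\zeta\in\Sp$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:eve}]
Now \eqref{eq:fA} is an equality. With $I=[\zeta-r,\zeta+r]$ it gives
\[
e^{(f_I(t,y)-f_I(0,0))/q}=e^{f(t,y)/q}\,\frac{\nu^f_{t,y}(I)}{\nu^f(I)} .
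\]
By Lemma \ref{lem:noexp}, $\nu^f_{t,y}\ll\nu^f$. So the ratio tends to $\frac{d\nu^f_{t,y}}{d\nu^f}(\zeta)$ for $\nu^f$-almost every $\zeta$, by the differentiation theorem for measures. Using a countable dense set of points $(t,y)$ and Theorem \ref{thm:rep}(iii), we see that $f$ has a pairing $(\Psi,\nu^f)$. For any fixed $(t,y)$, integrating the limiting identity against $\nu^f$ gives \eqref{eq:ASS}.
\end{proof}

\section{Proof of Theorem \ref{thm:con} and further consequences}\label{sec:con}

\subsection{Prescribing the law at infinite time}

Lemma \ref{lem:bv} prescribes the boundary values of a solution. We now prescribe its law instead. Fix a normalized solution $f$, and let $\mathcal G$ be either $\sigma(\z^f)$ or $\TT$. Let $\mathcal R(f,\mathcal G)$ be the set of normalized solutions $\phi$ such that $\Q^\phi\ll\Q^f$ and $(\phi-f)_\infty$ has a $\mathcal G$-measurable version under $\Q^f$. For such $\phi$, \eqref{eq:cons} shows that $\nu^\phi$ is the law of $\z^f$ under $\Q^\phi$.

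\begin{proposition}\label{prop:law}
Let $m\ll\Q^f|_{\mathcal G}$ be a probability measure on $\mathcal G$ under which the law of $\z^f$ satisfies \eqref{eq:tail}. Then exactly one $\phi\in\mathcal R(f,\mathcal G)$ has $\Q^\phi|_{\mathcal G}=m$.
\end{proposition}

\begin{proof}
For elements $\phi_n$ of $\mathcal R=\mathcal R(f,\mathcal G)$, write $\xi_n=(\phi_n-f)_\infty$ and $m_n=\Q^{\phi_n}|_{\mathcal G}$. By Lemma \ref{lem:comp}(a), $\xi_n$ is $m_n$-almost surely finite.

\emph{Step 1: uniqueness.} Lemma \ref{lem:comp}(b) and the normalization give $\int e^{c_-(\xi_2-\xi_1)}dm_1\le1$ and $\int e^{c_-(\xi_1-\xi_2)}dm_2\le1$. Hence
\begin{equation}\label{eq:cosh}
\int\big(\cosh(c_-(\xi_1-\xi_2))-1\big)\,d(m_1\wedge m_2)\le\|m_1-m_2\| .
\end{equation}
If $m_1=m_2$, then $(\phi_1-\phi_2)_\infty=0$ under both $\Q^{\phi_1}$ and $\Q^{\phi_2}$. So $\phi_1=\phi_2$.

\emph{Step 2: limits.} Let $m$ be any probability measure on $\mathcal G$. Suppose that $\phi_n\in\mathcal R$, that $\phi_n\to\phi$ locally uniformly, and that $\|m_n-m\|\to0$. We claim that $\phi\in\mathcal R$ and $\Q^\phi|_{\mathcal G}=m$.

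By \eqref{eq:cosh}, $\xi_n$ converges in $m$-probability to a finite $\mathcal G$-measurable $\xi$. Set $\xi=-\infty$ where the density of $m$ with respect to $\Q^f|_{\mathcal G}$ vanishes. Along a subsequence, $\liminf\xi_n\ge\xi$ holds $\Q^f$-almost surely. Lemma \ref{lem:comp}(b) and Fatou's lemma give $e^{c_-(\phi-f)(t,y)}\ge\E^f_{t,y}e^{c_-\xi}$. By martingale convergence,
\begin{equation}\label{eq:lower}
(\phi-f)_\infty\ge\xi\qquad\Q^f\text{-almost surely.}
\end{equation}

Let $w^n=\phi-\phi_n$ and $K_n=\int_0^\infty|\nabla w^n(t,Y_t)|^2_a\,dt$. Then $w^n_\infty\ge\xi-\xi_n$, and the right-hand side tends to $0$ in $\Q^{\phi_n}$-probability. On the other hand, Lemma \ref{lem:comp}(d) gives
\[
\E^{\phi_n}\Big[\exp\Big(\frac{c_-}2w^n_\infty+\frac{c_-^2}8K_n\Big);\,w^n_\infty>-\infty\Big]\le1 .
\]
As $K_n\ge0$, both $w^n_\infty$ and $K_n$ must tend to $0$ in $\Q^{\phi_n}$-probability. By Lemma \ref{lem:comp}(d) again, $\|\Q^\phi-\Q^{\phi_n}\|\to0$. It follows that $\Q^\phi\ll\Q^f$, that $\Q^\phi|_{\mathcal G}=m$, and that $(\phi-f)_\infty=\xi$ under $\Q^\phi$. The last identity then holds $\Q^f$-almost surely on $E(f,\phi)$. Off this event both sides are $-\infty$, by \eqref{eq:lower}. The claim follows.

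\emph{Step 3: bounded densities.} Assume that $dm/d\Q^f|_{\mathcal G}\le N\one_A$, where $A=\{|\z^f|\le N\}$. We maximize a dual functional, in the spirit of entropy minimization under a marginal constraint (see \cite{Csi}). For bounded $\mathcal G$-measurable $\theta$, put
\[
F_\theta=f^{\theta+\log\one_A},\qquad G(\theta)=\int\theta\,dm-F_\theta(0,0).
\]
By Lemma \ref{lem:comp}(b) and Jensen's inequality,
\[
e^{c_-F_\theta(0,0)}\ge\E^f\big[e^{c_-\theta}\one_A\big]\ge N^{-1}\exp\Big(c_-\int\theta\,dm\Big).
\]
So $G$ is bounded above. Choose $\theta_n$ with $G(\theta_n)\ge\sup G-n^{-2}$, and let $\phi_n=F_{\theta_n}-F_{\theta_n}(0,0)\in\mathcal R$.

For $A'\in\mathcal G$ let $\theta'=\theta_n+n^{-1}\one_{A'}$. By the comparison principle $F_{\theta'}\le F_{\theta_n}+n^{-1}$, so Lemma \ref{lem:comp}(c) applies to this pair. Together with $G(\theta')\le G(\theta_n)+n^{-2}$, it gives
\[
\frac{m(A')}n-\frac1{n^2}\le(F_{\theta'}-F_{\theta_n})(0,0)\le\frac1{c_+}\log\Big(1+(e^{c_+/n}-1)\,m_n(A')\Big)\le\frac{m_n(A')}n+\frac C{n^2}.
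\]
Thus $\|m_n-m\|\to0$. The spectral measures of the $\phi_n$ are carried by $[-N,N]$. Lemma \ref{lem:cpt} and Step 2 produce the required $\phi$.

\emph{Step 4: the general case.} Condition $m$ on $\{|\z^f|\le N,\ dm/d\Q^f|_{\mathcal G}\le N\}$. Step 3 applies to these measures. As $N\to\infty$ they converge to $m$ in total variation, and the corresponding integrals \eqref{eq:tail} stay bounded. Apply Lemma \ref{lem:cpt} and Step 2 once more.
\end{proof}

\subsection{Majorants and continuity of the spectral measure}

\begin{lemma}\label{lem:maj}
For countably many solutions $\phi_j$, there are constants $\beta_j$ and a normalized solution $F$ with $F\ge\phi_j+\beta_j$ for all $j$.
\end{lemma}

\begin{proof}
Choose $\beta_j$ so negative that both series $\sum_je^{c_\pm(\phi_j+\beta_j)}(1+|\partial_t\phi_j|+|\nabla\phi_j|^2+|\nabla^2\phi_j|)$ converge locally uniformly. For $c=c_\pm$ let $F_c=c^{-1}\log\sum_je^{c(\phi_j+\beta_j)}$. Let $\Sigma_c$ be the covariance matrix of the vectors $\nabla\phi_j$ under the weights $e^{c(\phi_j+\beta_j-F_c)}$. Differentiation gives
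\[
\partial_tF_c+\HH[F_c]=\tfrac12\operatorname{tr}\big((ca-\hat a)\Sigma_c\big).
\]
So $F_{c_+}$ is a subsolution and $F_{c_-}$ is a supersolution. Also $\phi_j+\beta_j\le F_{c_+}\le F_{c_-}$. Apply Lemma \ref{lem:pde}(c), and normalize by subtracting a constant from the solution and from the $\beta_j$.
\end{proof}

\begin{lemma}\label{lem:cont}
If solutions $f_n$ converge to $f$ locally uniformly, then $\nu^{f_n}\to\nu^f$ weakly.
\end{lemma}

\begin{proof}
The gradients converge locally uniformly by Lemma \ref{lem:pde}(b). On a fixed horizon $[0,T]$, the density of $\Q^{f_n}$ with respect to $\Q^f$ therefore tends to $1$ in probability, and so in $L^1$. Fix $s>0$ and let $\Delta_n=(\tau_sf_n-f_n)(T,Y_T)$, which is bounded above uniformly in $n$ and $T$. The Markov property and \eqref{eq:widder} give
\[
\int e^{-c_-s\zeta}\,d\nu^{f_n}\le\E^{f_n}e^{c_-\Delta_n},\qquad\int e^{-c_+s\zeta}\,d\nu^{f_n}\ge\E^{f_n}e^{c_+\Delta_n}.
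\]
Let $n\to\infty$, and then $T\to\infty$. By \eqref{eq:widder} and martingale convergence, $(\tau_sf-f)_\infty=-s\z^f$. So the right-hand sides tend to $\int e^{-c_-s\zeta}d\nu^f$ and $\int e^{-c_+s\zeta}d\nu^f$, respectively. Since $s$ is arbitrary, the Laplace transforms of the measures $\nu^{f_n}$ on $[\zeta_c,\infty)$ converge to that of $\nu^f$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:con}}

\noindent\emph{(ii).} Let $\zeta$ be an atom of the spectral measure of a solution $\phi$, and let $I=[\zeta-r,\zeta+r]$. By \eqref{eq:part} applied to $\phi_I$,
\[
e^{c_-\phi_{\{\zeta\}}}\le e^{c_-\phi_I}\le e^{c_-\phi_{\{\zeta\}}}+e^{c_-\phi_{I\setminus\{\zeta\}}}.
\]
The last term tends to $0$ as $r\downarrow0$, by \eqref{eq:fA}. So $\phi_I$ tends to the stationary solution $\phi_{\{\zeta\}}$. Hence every normalized $\phi$ with $\nu^\phi=\nu$ has a pairing.

Put $\phi_j=\log\Psi(\zeta_j,y)-\zeta_jt$. The pairing of $\phi$ is $(\Psi,\nu)$ exactly when each $\phi_{\{\zeta_j\}}-\phi_j$ is constant. By Lemma \ref{lem:bv} and the comparison principle, this is equivalent to the following condition for all $j$:
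\begin{equation}\label{eq:star}
\Q^\phi(\cdot\,|\,\z^\phi=\zeta_j)\sim\Q^{\phi_j},\quad\text{and }(\phi-\phi_j)_\infty\text{ is a finite constant under }\Q^{\phi_j}.
\end{equation}

Take $F$ and $\beta_j$ from Lemma \ref{lem:maj}, and let $E_j=E(F,\phi_j)$. Then $\Q^{\phi_j}\sim\Q^F(\cdot\,|E_j)$. By \eqref{eq:cons}, $\z^F=\zeta_j$ on $E_j$, so these events are almost surely disjoint. Let
\[
\xi=\sup_j(\phi_j+\beta_j-F)_\infty\le0,\qquad f=F^\xi-F^\xi(0,0).
\]
We have $\xi=(\phi_j+\beta_j-F)_\infty$ on $E_j$, and $\xi=-\infty$ off $\bigcup_jE_j$. Therefore $\nu^f\sim\nu$, and $f$ satisfies \eqref{eq:star}.

It follows that a normalized $\phi$ with $\nu^\phi=\nu$ that satisfies \eqref{eq:star} belongs to $\mathcal R(f,\sigma(\z^f))$. Conversely, let $\phi$ belong to this set, with $\nu^\phi=\nu$. Then $(\phi-f)_\infty$ is constant on each event $\{\z^f=\zeta_j\}$, and the constant is finite because $\Q^\phi$ charges the event. So $\Q^\phi\sim\Q^f$, and $\phi$ satisfies \eqref{eq:star}. Existence and uniqueness now follow from Proposition \ref{prop:law}. The last assertion of (ii) follows from Theorem \ref{thm:rep}(ii) and \eqref{eq:fA}, with $\log w_j=\phi_{\{\zeta_j\}}(0,0)$.

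\medskip
\noindent\emph{(i).} Let $\nu$ satisfy \eqref{eq:tail}. Its images $\nu_n$ under $\zeta\mapsto\zeta_c+\lfloor n(\zeta-\zeta_c)\rfloor/n$ are atomic and satisfy \eqref{eq:tail} uniformly in $n$. By (ii) they are the spectral measures of normalized solutions. By Lemmas \ref{lem:cpt} and \ref{lem:cont}, a limit point of these solutions has spectral measure $\nu$.

Conversely, let $f$ be a normalized solution, and let $I_j=[j,j+1)$ with $j\ge1$ and $\nu^f(I_j)>0$. Then $v=f_{I_j}(0,\cdot)$ satisfies $\HH[v]\ge j$. The function $\overline v(y)=\sqrt{1+\varepsilon^2j|y|^2}$ satisfies $\HH[\overline v]\le C(\varepsilon^2j+1)<j$, for a fixed small $\varepsilon>0$ and all $j\ge j_0$. So $v-\overline v$ has no local maximum. Using $f\ge f_{I_j}$ and \eqref{eq:fA}, we obtain
\begin{equation}\label{eq:growth}
\max_{|y|=R}f(0,y)\ge\frac1{c_-}\log\nu^f(I_j)+\varepsilon\sqrt j\,R-1,\qquad R>0,\ j\ge j_0 .
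\end{equation}
Thus $\nu^f(I_j)\le C_Re^{-c_-\varepsilon R\sqrt j}$ for every $R$, which implies \eqref{eq:tail}.

\medskip
\noindent\emph{(iii).} By Lemmas \ref{lem:maj} and \ref{lem:comp}(c), any two normalized solutions $f_1,f_2$ lie in a common set $\mathcal R(F,\TT)$. Under a convex combination of $\Q^{f_1}$ and $\Q^{f_2}$, the law of $\z^F$ is the same combination of $\nu^{f_1}$ and $\nu^{f_2}$. It satisfies \eqref{eq:tail} by (i). Proposition \ref{prop:law} gives injectivity and convexity.

Suppose that $\Q^f|_\TT$ takes only the values $0$ and $1$. Then it is extreme, $f$ is minimal by Lemma \ref{lem:comp}(b),(c), and $f$ is stationary by \eqref{eq:mean}. Otherwise take $A\in\TT$ with $0<\Q^f(A)<1$. The solution $f_A$ shows that $f$ is not minimal. By Proposition \ref{prop:law}, the conditionings of $\Q^f|_\TT$ on $A$ and on $A^c$ belong to the range, so $\Q^f|_\TT$ is not extreme.

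\medskip
\noindent\emph{(iv).} If $f(0,y)\le C(1+|y|)$, letting $R\to\infty$ in \eqref{eq:growth} shows that $\nu^f(I_j)=0$ for large $j$. If $\nu^f$ has compact support, then $\partial_tf$ is bounded by \eqref{eq:mean}, and the linear bound follows as in \eqref{eq:lin}.

For uniqueness we use Angenent's parameter trick \cite{Ang}. Since $\partial_tf$ is bounded, \eqref{eq:harnack} bounds the oscillation of $f$ on unit cylinders. By the interior estimates, $\nabla f$ and $\partial_tf$ are bounded in the parabolic H\"older space $C^{\eta/2,\eta}$. On $[0,1]\times\rr^k$ consider
\[
\partial_tw+(1-\varepsilon)\big(\LL^fw+\tfrac12|\nabla w|^2_{\hat a}\big)+\varepsilon\,\partial_tf=0,\qquad w(1,\cdot)=0 .
\]
The left-hand side is a continuous polynomial map from $\rr\times\{w\in C^{1+\eta/2,2+\eta}:w(1,\cdot)=0\}$ to $C^{\eta/2,\eta}$. Its derivative in $w$ at $(0,0)$ is $\partial_t+\LL^f$, an isomorphism by \cite[Chapter IV, Theorem 5.1]{LSU}. The implicit function theorem gives a solution $w_\varepsilon$ that is analytic in $\varepsilon$ near $0$.

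For small $\varepsilon\ge0$, the function $f(t+\varepsilon(1-t),y)-f(t,y)$ solves the same problem. It is bounded with bounded gradient, so it equals $w_\varepsilon$ by the maximum principle. At $t=0$ we find that $f(\varepsilon,\cdot)-f(0,\cdot)$ is a convergent power series in $\varepsilon$ with coefficients in $C^{2+\eta}(\rr^k)$. Equation \eqref{eq:hjb} determines these coefficients recursively from $f(0,\cdot)$.

Another solution with the same initial condition also has a compactly supported spectral measure. It therefore agrees with $f$ for small times. The set of $T$ such that the two agree on $[0,T]$ is closed, and the same argument started at $T$ extends the agreement beyond $T$. So they agree for all times. \qed

\section{Necessity of the EVE assumption}\label{sec:eve}

In Theorem \ref{thm:eve}, (a) implies (b) by Corollary \ref{cor:eve}. We now assume $\Delta:=1/c_--1/c_+>0$ and construct the example. The idea is to use solutions whose curvature in the first factor is $1/(1+t)$. Without EVE, this curvature can be rewarded differently for different values of the second factor. The difference is not integrable in time, and yet it is invisible to the eigenfunctions in the pairing.

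\subsection{A two-factor model}

Write $y=(y_1,z)$. Take $n=d_W$, $\sigma=I_{d_W}$ and $\mu=0$, so that $P=0$ and $b=\alpha$. Let $e_\pm$ be orthonormal eigenvectors of $M$ for $c_\pm$. Let $\omega(z)$ be smooth and non-decreasing, equal to $0$ for $z\le-1$ and to a small $\omega_0>0$ for $z\ge0$. Let the two columns of $\kappa$ be
\[
M^{-1/2}(\cos\omega\,e_++\sin\omega\,e_-),\qquad M^{-1/2}(-\sin\omega\,e_++\cos\omega\,e_-).
\]
Then $\hat a=I_2$, the eigenvalues of $a$ are $1/c_\pm$, and
\[
a_{11}=\frac1{c_+}+\Delta\sin^2\omega,\qquad a_{22}=\frac1{c_-}-\Delta\sin^2\omega\ \ge\ a_0:=\frac1{c_-}-\Delta\sin^2\omega_0 .
\]
Put $V(z)=\Delta\sin^2\omega(z)/(2a_0)$, and fix $\omega_0$ so small that $V_0:=V(0)\in(0,\frac18]$.

Let $\mathfrak m(z)\ge1$ be smooth, equal to $1$ for $z\ge-1$ and to $|z|$ for $z\le-2$. Set $\alpha=(0,a_{22}\mathfrak m'/(2\mathfrak m))^T$. Assumption \ref{ass} holds, and on functions of $z$,
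\[
\LL v=\frac{a_{22}}{2\mathfrak m}(\mathfrak m v')' .
\]
With $s=1+t$, direct substitution shows that
\begin{equation}\label{eq:ansatz}
f(t,y)=\frac{y_1^2}{2s}-\frac{\log s}{2c_+}+a_0\,\varphi(s,z)
\end{equation}
is a solution if and only if
\begin{equation}\label{eq:red}
\partial_s\varphi+\LL\varphi+\frac{a_0}2(\partial_z\varphi)^2+\frac{V(z)}s=0\quad\text{on }[1,\infty)\times\rr .
\end{equation}

\begin{lemma}\label{lem:two}
Equation \eqref{eq:red} has classical solutions $\varphi_1,\varphi_2$ such that $|\partial_s\varphi_i|\le V_0/s$ and $\varphi_1-\varphi_2$ is not constant.
\end{lemma}

\begin{proof}
\emph{Step 1: supersolutions.} Let $\mathcal P=\partial_s+\LL+V/s$. Since $a_0\le a_{22}$, $\log u$ is a supersolution of \eqref{eq:red} whenever $u>0$ and $\mathcal Pu\le0$. Take a smooth non-decreasing $\chi$, equal to $0$ on $(-\infty,-3]$ and to $1$ on $[-2,\infty)$, and set
\[
\ell(s,z)=1+\int_{-\infty}^z\frac{\chi(r/\sqrt s)}{\mathfrak m(r)}\,dr .
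\]
Then $\ell\ge\max(1,z)$, all $z$-derivatives of $\ell$ are bounded uniformly in $s\ge1$, and $\partial_z\ell=1$ for $z\ge-1$. On the support of $\chi'(\cdot/\sqrt s)$ we have $\mathfrak m(r)=|r|\ge2\sqrt s$. Hence
\[
0\le\partial_s\ell\le\frac1{2s},\qquad 0\le\LL\ell=\frac{a_{22}\,\chi'(z/\sqrt s)}{2\,\mathfrak m(z)\sqrt s}\le\frac Cs .
\]

For $G=s^{-1/4}\ell^{1/2}$, using $V\le\frac18$, we get
\begin{align*}
\mathcal PG&=s^{-1/4}\Big(\frac{V-\frac14}s\,\ell^{1/2}+\frac{\partial_s\ell+\LL\ell}{2\ell^{1/2}}-\frac{a_{22}(\partial_z\ell)^2}{8\ell^{3/2}}\Big)\\
&\le Cs^{-5/4}-\frac1{8s}\big(G+a_0G^{-3}(\partial_z\ell)^2\big).
\end{align*}
For $z\ge-1$ the last bracket is at least $\min(1,a_0)$. Also $\mathcal P1=V/s\le\one_{\{z\ge-1\}}/(8s)$. With $C_1=1/\min(1,a_0)$, it follows that $\mathcal P(1+C_1G)\le C_2s^{-5/4}$ for some $C_2>0$. Therefore
\[
\overline u_1=\exp(4C_2s^{-1/4})\,(1+C_1G)
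\]
satisfies $\overline u_1\ge1$ and $\mathcal P\overline u_1\le0$.

Next, $V\le V_0$ gives $\mathcal P(s^{-V_0}\ell)\le Cs^{-V_0-1}$, while $\mathcal P(s^{-V_0/2}\overline u_1)\le-\frac{V_0}2s^{-V_0/2-1}$. Since $V_0>0$, for large $C_3$ the function
\[
\overline u_2=s^{-V_0}\ell+C_3s^{-V_0/2}\,\overline u_1
\]
satisfies $\mathcal P\overline u_2\le0$. This is where the failure of EVE is used. The formulas show that the first two $z$-derivatives of $\log\overline u_i(T,\cdot)$ are $O(T^{-V_0/2})$ uniformly in $z$, and that the higher ones are bounded.

\emph{Step 2: solutions.} Let $\varphi_i^T$ solve the equation \eqref{eq:red} on $[1,T]\times\rr$ with terminal value $\log\overline u_i(T,\cdot)$. This problem is well-posed, and $\varphi^T_i-\log\overline u_i(T,\cdot)$ is smooth and bounded with bounded derivatives (see \cite[Chapter V, Theorem 8.1]{LSU}). The maximum principle gives $\varphi^T_i\le\log\overline u_i$ and $\varphi_1^T\ge0$.

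For $z>0$, the function $u=s^{V_0}e^{\varphi_2^T}$ solves $\partial_su+\frac{a_0}2\partial_{zz}u=0$. It grows at most linearly, is positive at $z=0$, and is at least $z$ at $s=T$. Hence $e^{\varphi_2^T}\ge s^{-V_0}z$ for $z>0$.

The derivative $\partial_s\varphi_i^T$ solves a linear equation with no zero-order term and with source $V/s^2$. By \eqref{eq:red} its terminal value is $O(T^{-V_0/2})$. So $|\partial_s\varphi^T_i|\le V_0/s+CT^{-V_0/2}$.

These bounds and Harnack's inequality for \eqref{eq:ansatz} show that the $\varphi^T_i$ are locally bounded as $T\to\infty$. Lemma \ref{lem:pde}(b) gives limits $\varphi_i$ with $|\partial_s\varphi_i|\le V_0/s$. For $z\ge1$ we have $\varphi_1(1,z)\le\frac12\log z+C$ and $\varphi_2(1,z)\ge\log z$, so the difference is not constant.
\end{proof}

\subsection{Proof of Theorem \ref{thm:eve}}

Let $f_1,f_2$ be the solutions \eqref{eq:ansatz} built from $\varphi_1,\varphi_2$.

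\emph{Step 1: matching the spectral measures.} Under $\Q^{f_i}$ there are independent Brownian motions $\beta^1,\beta^2$ with
\begin{align*}
dY^1_t&=\frac{Y^1_t}{1+t}\,dt+\sqrt{\frac{\det a}{a_{22}}}\,d\beta^1_t+\frac{a_{12}}{\sqrt{a_{22}}}\,d\beta^2_t,\\
dY^2_t&=(\alpha_2+a_0\partial_z\varphi_i)\,dt+\sqrt{a_{22}}\,d\beta^2_t .
\end{align*}
The second equation does not involve $Y^1$ and has locally Lipschitz coefficients. So $Y^2$ and $\beta^2$ are functionals of each other. The martingale $Y^1_t/(1+t)$ is bounded in $L^2$ and has a limit $p$. Given the path $Y^2$, this limit is Gaussian with positive variance. Thus
\begin{equation}\label{eq:prod}
\operatorname{Law}(Y^2,p)\sim\operatorname{Law}(Y^2)\otimes\text{Lebesgue measure}\quad\text{under }\Q^{f_i}.
\end{equation}

The coefficients do not depend on $y_1$. So $\tau f(t,y_1,z)=f(t+h,y_1+r,z)$ is a shift for all $h>0$ and $r\in\rr$. By \eqref{eq:ansatz} and Lemma \ref{lem:two},
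\begin{equation}\label{eq:p}
(\tau f_i-f_i)_\infty=rp-\frac{hp^2}2,\qquad\z^{f_i}=\frac{p^2}2\qquad\Q^{f_i}\text{-almost surely.}
\end{equation}

Let $A=\{1\le p\le2\}$, and let $\nu$ be uniform on $[\frac12,2]$. The spectral measure of $(f_i)_A$ is equivalent to $\nu$. Apply Proposition \ref{prop:law} to the normalization of $(f_i)_A$, with $\mathcal G$ generated by its variable $\z$. We get normalized solutions $\phi_1,\phi_2$ and real Borel functions $\theta_1,\theta_2$ such that
\begin{equation}\label{eq:phi}
\nu^{\phi_i}=\nu,\qquad\Q^{\phi_i}\sim\Q^{f_i}(\cdot\,|A),\qquad(\phi_i-f_i)_\infty=\theta_i(p)\ \text{ under }\Q^{\phi_i}.
\end{equation}

\emph{Step 2: the selections agree.} Fix $p_0\in[1,2]$. Let $g_n$ be any normalized solutions with $\Q^{g_n}\ll\Q^{f_i}(\cdot\,|\,|p-p_0|\le\varepsilon_n)$, where $\varepsilon_n\downarrow0$. They are relatively compact by Lemma \ref{lem:cpt}. By \eqref{eq:p}, Lemma \ref{lem:shift} and Lemma \ref{lem:comp}(b),(c), we have $\tau g_n-g_n\to rp_0-hp_0^2/2$ uniformly. So every limit point has the form $p_0y_1-p_0^2t/2+v(z)$, with $v(0)=0$ and $\LL v+\frac12(v')^2=0$.

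The function $u=\mathfrak mv'$ solves $u'=-u^2/(a_{22}\mathfrak m)$ on $\rr$. If $u\not\equiv0$, then $u$ has no zero and $(1/u)'=1/(a_{22}\mathfrak m)$. The integral of the right-hand side diverges at both $+\infty$ and $-\infty$. So $1/u$ would vanish somewhere, which is impossible. Hence $v=0$, and $g_n\to p_0y_1-p_0^2t/2$.

This applies to the functions \eqref{eq:tangent} formed from $\phi_1$ or from $\phi_2$. So both have the pairing $(\Psi,\nu)$ with
\[
\Psi(\zeta,y)=e^{\sqrt{2\zeta}\,y_1},\qquad\zeta\in[\tfrac12,2].
\]
The same argument proves minimality. If $g\le p_0y_1-p_0^2t/2$ is a solution, Lemmas \ref{lem:comp} and \ref{lem:shift} give $\tau g-g\equiv rp_0-hp_0^2/2$. Then $g$ differs from $p_0y_1-p_0^2t/2$ by a constant, as above.

\emph{Step 3: the solutions differ.} Suppose that $\phi_1=\phi_2$. By \eqref{eq:phi},
\[
(f_1-f_2)_\infty=\theta_2(p)-\theta_1(p)
\]
almost surely on $A$, under both $\Q^{f_1}$ and $\Q^{f_2}$. By \eqref{eq:ansatz}, the left-hand side is a functional of $Y^2$ alone. By \eqref{eq:prod} and Fubini's theorem, $\theta_2-\theta_1$ is almost everywhere equal to a constant on $[1,2]$, and $(f_1-f_2)_\infty$ equals this constant under both $\Q^{f_1}$ and $\Q^{f_2}$. The comparison principle makes $f_1-f_2$ constant, contrary to Lemma \ref{lem:two}. Thus $\phi_1\ne\phi_2$. \qed

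\end{document}
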